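\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib}
\usepackage[margin=1.1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\be}{\mathbf{e}}
\DeclareMathOperator{\logit}{logit}

\title{Sharp Minimax Risk for Discrete Distributions\\ under Hockey-stick Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to universal constant factors, the minimax risk of estimating a distribution on $k$ symbols from $n$ samples under the hockey-stick divergence $E_\gamma$, for all $n$, $k$ and $1<\gamma\le k-1/2$. The previous upper and lower bounds differed by a factor exponential in $n/k$. For every $1<\gamma<k$, the exact error exponent is the binary relative entropy $d(1/k\|\gamma/k)$. When $n/k\to\infty$ and $\gamma-1=o((k/n)^{1/4})$, we also find the leading constant, which an add-constant estimator attains. For fixed $\gamma$, in contrast, every add-constant estimator loses a factor of order at least $\min\{k,n/k\}$, and the optimal rate is reached by discounting frequent symbols.
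\end{abstract}

\section{Introduction}

How accurately a distribution on a finite alphabet can be learned from samples depends on the loss. The minimax risk is well understood for total variation \citep{han,kamath}, and much is known for relative entropy and other smooth $f$-divergences \citep{paninski,kamath,mourtada}. For these losses it decays polynomially in the sample size.

The hockey-stick divergence $E_\gamma$, familiar from differential privacy and channel coding (see \citealp{sason} for its basic properties), behaves differently. It charges an estimate $q$ only for the mass of the true distribution that $\gamma q$ fails to cover. Small errors are free, so the risk is driven by rare samples. \citet{uw} posed the corresponding minimax problem and showed that the risk decays exponentially. The exponents in their upper and lower bounds differ, and they left open the exact dependence on $\gamma$. We know of no sharper bounds.

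This paper answers their question. We identify the exponent and also the factor in front of the exponential, uniformly in the three parameters. Besides the passage from polynomial to exponential decay at $\gamma-1\asymp(k/n)^{1/2}$, the answer shows a second transition at $\gamma-1\asymp(k/n)^{1/4}$.

\section{Notation and background}

Let $\Delta_k$ be the probability simplex on $[k]=\{1,\dots,k\}$. We observe $n\ge1$ independent draws from $p\in\Delta_k$, and $T_i$ denotes the number of occurrences of symbol $i$. An estimator $q$ maps the sample to $\Delta_k$. The loss and the minimax risk are
\[
E_\gamma(p\|q)=\sum_{i=1}^k(p_i-\gamma q_i)_+,\qquad
R=R^{E_\gamma}(k,n)=\inf_q\sup_{p\in\Delta_k}\bbE\,E_\gamma(p\|q).
\]
The risk is nonincreasing in $n$ and in $\gamma$. It is zero for $\gamma\ge k$. At $\gamma=1$ it is the total variation risk $R^{\rm TV}$, which is asymptotic to $\sqrt{(k-1)/(2\pi n)}$ for fixed $k$ \citep{kamath}. We assume $1<\gamma<k$ throughout. In this range, \citet[Theorems 3.1 and 3.2]{uw} prove that $\gamma R^{\rm TV}-(\gamma-1)\le R\le R^{\rm TV}$ and
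\begin{equation}\label{eq:uw}
\frac{k}{n+k}\Big(1-\frac\gamma k\Big)^{n+k}\le R\le\exp\Big(-\frac{n(\gamma-1)^2}{2\gamma k}\Big).
\end{equation}

Write $d(x\|y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}$ and $\logit x=\log\frac x{1-x}$. Set
\begin{gather*}
r=\frac nk,\qquad a=\frac\gamma k,\qquad b=\frac1k,\qquad \zeta=1-\frac1\gamma,\\
D=n\,d(b\|a),\qquad U=r\gamma\zeta^2,\qquad V=r\zeta^3\log\gamma .
\end{gather*}
Our bounds are stated in terms of
\begin{equation}\label{eq:Lambda}
\Lambda=\frac{(1-\gamma/k)\,e^{-D}}{\sqrt{1+r}\,(1+U)}\left(\frac\gamma k+\frac1{1+V}\right).
\end{equation}
The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide universal constants unless we say otherwise.

\section{Main contributions}

We show that $\Lambda$ bounds the minimax risk from both sides, and then give the leading constant for $\gamma$ near $1$.

\subsection{Upper Bounds}

Define
\[
\theta=\logit a-\logit b,\qquad \kappa=\frac{\theta}{e^\theta-1},\qquad N=r(\gamma-1),\qquad \delta=\frac{a(1-a)}N .
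\]
We use an add-constant estimator $q^+$ and a discounted version $q^\star$:
\[
q_i^+=\kappa\frac{T_i}n+\frac{1-\kappa}k,\qquad
q_i^\star=q_i^+-\frac\delta\gamma\Big(g(T_i)-\frac1k\sum_{j=1}^kg(T_j)\Big).
\]
Here $g(t)=\min\{c_\star\gamma V,\ \frac\theta2(t-r-N/4)_+\}$, and $c_\star$ is the universal constant of Lemma~\ref{lem:gap}.

\begin{theorem}\label{thm:upper}
Let $n\ge1$ and $1<\gamma<k$. For a universal constant $C$,
\[
R^{E_\gamma}(k,n)\le\min\{e^{-D},\,C\Lambda\}.
\]
The first bound is achieved by $q^+$. The second is achieved by $q^\star$ if $U\ge1/12$, and by the empirical distribution otherwise.
\end{theorem}

\begin{proof}[Proof sketch]
Most of the risk of $q^+$ comes from symbols of probability about $\gamma/k$ that appear only about $n/k$ times. If many symbols have such a probability, most of them appear about $\gamma n/k$ times, and $q^+$ gives these more mass than they need. The estimator $q^\star$ collects this excess and shares it among all symbols, which protects the few that were undersampled. See Section~\ref{sec:upper}.
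\end{proof}

Since $D\ge r(\gamma-1-\log\gamma)>r(\gamma-1)^2/(2\gamma)$, the bound $e^{-D}$ is always strictly smaller than the upper bound in \eqref{eq:uw}.

The estimators draw on earlier ideas. \citet{uw} use add-constant smoothing with a different constant. Ours makes $\gamma q_i^+$ the tangent, at frequency $1/k$, to the Kullback--Leibler upper confidence bound used in bandit problems \citep{garivier}. The correction in $q^\star$ resembles absolute discounting in language modelling \citep{ney}.

\subsection{Lower Bounds}

\begin{theorem}\label{thm:lower}
For every $\sigma\in(0,1/2]$ there is $c_\sigma>0$ such that, for all $n\ge1$, $k\ge2$ and $1<\gamma\le k-\sigma$,
\[
R^{E_\gamma}(k,n)\ge c_\sigma\Lambda .
\]
In particular, $R^{E_\gamma}(k,n)\asymp\Lambda$ with universal constants whenever $1<\gamma\le k-1/2$.
\end{theorem}

\begin{corollary}\label{cor}
\begin{enumerate}
\item[(i)] For any $1<\gamma<k$, with constants depending on $k$ and $\gamma$,
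\[
R^{E_\gamma}(k,n)\asymp n^{-3/2}e^{-n\,d(1/k\|\gamma/k)}.
\]
\item[(ii)] For $n\ge k\ge\gamma+1$, with constants depending only on $\gamma>1$,
\[
R^{E_\gamma}(k,n)\asymp\Big(\frac kn\Big)^{3/2}\Big(\frac1k+\frac kn\Big)e^{-n\,d(1/k\|\gamma/k)}.
\]
In the same range, every estimator $q_i=\omega T_i/n+(1-\omega)/k$ with a nonrandom $\omega\in[0,1]$ has worst-case risk $\gtrsim\min\{k,n/k\}\,R^{E_\gamma}(k,n)$.
\end{enumerate}
\end{corollary}

\begin{proof}[Proof sketch]
Like \citet{kamath} and \citet{uw}, we bound a Bayes risk, but our priors are not Dirichlet. Under a nearly uniform reference distribution, $\gamma q_i$ averages $\gamma/k$. We raise $p_i$ slightly above this value and change measure. Raising a single symbol gives the term $\gamma/k$ in \eqref{eq:Lambda}. The term $1/(1+V)$ comes from raising as many symbols as possible before discounting starts to help the estimator. See Section~\ref{sec:lower}.
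\end{proof}

Near $\gamma=1$ the two sides agree in the leading constant. Let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail, and let $\Psi(z)=\phi(z)-z\bar\Phi(z)$.

\begin{theorem}\label{thm:sharp}
Let $k\ge2$ and $\gamma>1$ vary with $n$ so that $n/k\to\infty$ and $(\gamma-1)^4n/k\to0$. Then
\[
R^{E_\gamma}(k,n)=(1+o(1))\sqrt{\frac{k-1}n}\;\Psi\big(\sqrt{2D}\big),
\]
and the worst-case risk of $q^+$ is $(1+o(1))R^{E_\gamma}(k,n)$.
\end{theorem}

Since $\Psi(0)=1/\sqrt{2\pi}$, this extends the total variation constant of \citet{kamath} into the exponential regime.

\begin{remark}[Discussion on tightness]
The power $4$ in Theorem~\ref{thm:sharp} is best possible. If $\gamma\to1$, $k\to\infty$ and $(\gamma-1)^4n/k\to\infty$, then $\Lambda$ is of smaller order than the expression in that theorem.

The constant $c_\sigma$ must tend to zero with $\sigma$. For $k=2$, $n=1$ and $\gamma=2-\sigma$, giving mass $1/\gamma$ to the observed symbol has risk at most $\sigma^2/2$, while $\Lambda\asymp\sigma^{3/2}$. We do not determine the risk uniformly as $k-\gamma\to0$.
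\end{remark}

\section{Proofs}

We write $B_x(t)=\binom nt x^t(1-x)^{n-t}$. The following relations are elementary and will be used freely:
\begin{gather*}
e^\theta=\gamma\frac{1-b}{1-a}=1+\frac{\gamma-1}{1-a},\qquad
\zeta\le\log\gamma\le\theta,\qquad
\kappa\le e^{-\theta/2}\le\gamma^{-1/2}\le1-\frac\zeta2,\\
\delta\theta=\frac{\gamma\kappa}n,\qquad V\le U=N\zeta=na\zeta^2,\qquad
D=n\log\frac{1-b}{1-a}-r\theta\le\frac U{1-a}.
\end{gather*}
The last inequality bounds relative entropy by the $\chi^2$-divergence.

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

Put $\ell(t)=a+\delta\theta(t-r)$ and $f=\ell-\delta g$, so that
\[
\gamma q_i^+=\ell(T_i),\qquad \gamma q_i^\star=f(T_i)+\frac\delta k\sum_jg(T_j).
\]
The function $f$ has slope at least $\delta\theta/2$, and $f(0)=a(1-\kappa)>0$. Hence $q^\star\in\Delta_k$. When we treat one symbol, $p$ denotes its probability and $T\sim\mathrm{Binomial}(n,p)$ its count.

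The function $p\mapsto\log\bbE e^{-\theta T}=n\log(1-p+pe^{-\theta})$ is concave. At $p=a$ it has value $-D-r\theta$ and slope $-1/\delta$. Therefore $\bbE e^{(p-\ell(T))/\delta}\le e^{-D}$ for every $p$. By Markov's inequality, the risk of $q^+$ is at most $\sum_ip_i\bbP(p_i>\ell(T_i))\le e^{-D}$. This is the first bound.

For the second, let $h(t,\mu)=t\log(t/\mu)-t+\mu$, and recall that $h(t,\mu)\ge(\sqrt t-\sqrt\mu)^2$. For $p\in(0,1)$ and real $t\in[0,n]$, write
\[
x=\frac{p-\ell(t)}\delta,\qquad \mu=\frac{np}\gamma,\qquad \mu'=n(1-p)\frac{1-b}{1-a}.
\]

\begin{lemma}\label{lem:id}
We have
\begin{gather}
\mu=r+\kappa(t-r+x/\theta),\qquad \mu'=n-r-\kappa e^\theta(t-r+x/\theta),\label{eq:mu}\\
n\,d(t/n\|p)=D+x+h(t,\mu)+h(n-t,\mu').\label{eq:id}
\end{gather}
\end{lemma}

\begin{proof}
Substituting $p=a+\frac{\gamma\kappa}n(t-r+x/\theta)$ gives \eqref{eq:mu}, and so $n-\mu-\mu'=\theta(t-r)+x$. Then $n\,d(t/n\|p)-h(t,\mu)-h(n-t,\mu')$ equals
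\[
t\log\frac ba+(n-t)\log\frac{1-b}{1-a}+n-\mu-\mu'=D+x.\qedhere
\]
\end{proof}

Let $H=\gamma V=N\zeta^2\log\gamma$ and $t_1=r+N/4$. Note that
\begin{equation}\label{eq:H}
H\le4\zeta^2\theta(t-r)\qquad\text{for }t\ge t_1 .
\end{equation}

\begin{lemma}\label{lem:gap}
There is a universal $c_\star\in(0,1/64]$ such that $\max\{x,h(t,\mu)\}\ge4c_\star H$ whenever $t\ge t_1$.
\end{lemma}

\begin{proof}
We may assume $x\le H/16$. By \eqref{eq:mu} and \eqref{eq:H},
\[
\mu\le r+\kappa(1+\zeta/4)(t-r)\le r+\gamma^{-1/4}(t-r).
\]
Since $t\ge r(\gamma+3)/4$, this gives
\[
\frac\mu t\le\chi:=1-(1-\gamma^{-1/4})\frac{\gamma-1}{\gamma+3},\qquad
h(t,\mu)\ge\frac{r\gamma}4(\chi-1-\log\chi).
\]
The ratio $(\chi-1-\log\chi)/(\zeta^3\log\gamma)$ is continuous and positive for $\gamma\in(1,\infty)$, with limits $1/512$ and $1/4$ at the endpoints. It is therefore bounded away from zero.
\end{proof}

Call a symbol \emph{light} if its probability is at most $(a+b)/2$, and \emph{heavy} otherwise.

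\begin{lemma}\label{lem:tail}
If $U\ge1/12$, then for all $p\in[0,1]$ and $s\ge0$,
\[
\bbP\big(p-f(T)>s\big)\lesssim\frac{e^{-D}}{\zeta\sqrt{1+r}}\,e^{-s/(2\delta)}.
\]
For a light symbol, the right-hand side may be divided by $\gamma(1+V)$.
\end{lemma}

\begin{proof}
The endpoints follow by taking limits, so let $0<p<1$. Fix an integer $t$ with $p\ge f(t)$, that is, $x\ge-g(t)$. Stirling's formula and \eqref{eq:id} give
\[
B_p(t)\lesssim e^{-D-x-h(t,\mu)/2}\cdot\frac{e^{-h(t,\mu)/2}}{\sqrt{1+t}}\cdot\frac{\sqrt n\,e^{-h(n-t,\mu')}}{\sqrt{1+n-t}}.
\]
With $y=|\sqrt t-\sqrt\mu|$ we have $|t-\mu|\le y(2\sqrt t+y)$ and $h(t,\mu)\ge y^2$. So, for any $t\ge0$ and $\mu>0$,
\begin{equation}\label{eq:poisson}
|t-\mu|\,e^{-h(t,\mu)/2}\lesssim\sqrt{1+t}.
\end{equation}

The second factor is $\lesssim(1+r)^{-1/2}$. This is clear unless $r\ge1$ and $t<r/2$. In that case $x\ge0$, so $\mu-t\ge(1-\kappa)(r-t)\ge\zeta r/4$ by \eqref{eq:mu}. Moreover $r\zeta^2\ge1/24$: use $U\ge1/12$ if $\gamma\le2$, and $r\ge1$ otherwise. Hence $\mu-t\gtrsim\sqrt r$, and \eqref{eq:poisson} applies.

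The third factor is $\lesssim1$. This is clear unless $t>3n/4$. In that case $t-r\ge n/4$, and $x\ge-g(t)\ge-\zeta\theta(t-r)/16$ by \eqref{eq:H}. Using $\kappa e^\theta\ge1+\theta/2$, $1-e^{-\theta}\ge\zeta$ and $n\zeta^2\ge U$, we get
\[
n-t-\mu'=(\kappa e^\theta-1)(t-r)+\frac x{1-e^{-\theta}}\gtrsim\theta n\gtrsim\sqrt n,
\]
and \eqref{eq:poisson} applies to $(n-t,\mu')$. We conclude that
\begin{equation}\label{eq:point}
B_p(t)\lesssim\frac{e^{-D}}{\sqrt{1+r}}\,e^{-x-h(t,\mu)/2}.
\end{equation}

Next, $x+h(t,\mu)\ge g(t)$. For $t\le t_1$ this holds because $g(t)=0$. For $t\ge t_1$ it follows from Lemma~\ref{lem:gap} and $x\ge-c_\star H$. Thus
\[
x+\frac{h(t,\mu)}2\ge\frac{x+g(t)}2=\frac{p-f(t)}{2\delta}.
\]
As $t$ runs over the integers, the values on the right are at least $\theta/4\ge\zeta/4$ apart. Summing \eqref{eq:point} over those $t$ with $p-f(t)>s$ proves the first claim.

Finally, let the symbol be light. Since $f(r)=a>p$, we have $t<r$, $g(t)=0$ and $x\ge0$. Also $(a+b)/2\ge f(0)\ge a(1-\gamma^{-1/2})$, which forces $\gamma<9$. Lightness and \eqref{eq:mu} give $r\zeta/2\le r-\mu\le\kappa(r-t)$. Hence $\mu-t\ge(1-\kappa)(r-t)\ge r\zeta^2/4$, and
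\[
h(t,\mu)\ge\frac{(\mu-t)^2}{4r}\ge\frac{r\zeta^4}{64}\gtrsim V .
\]
The factor $e^{-h(t,\mu)/2}$ in \eqref{eq:point} is then $\lesssim1/(\gamma(1+V))$, and we sum as before.
\end{proof}

Suppose that $U\ge1/12$, and set
\[
\beta=\frac{\delta e^{-D}}{\zeta\sqrt{1+r}}=\frac{a(1-a)e^{-D}}{U\sqrt{1+r}},
\qquad\text{so that}\qquad
\Lambda\asymp\beta\Big(1+\frac1{a(1+V)}\Big).
\]
Integrating Lemma~\ref{lem:tail} over $s$ shows that the light symbols together contribute $\lesssim\beta/(a(1+V))$ to the risk of $q^\star$. There are $M\le2/a$ heavy symbols, and each contributes $\lesssim\beta$. This suffices when $V\le8$.

Let $V>8$, so that $N>8$. We use two known facts. A binomial variable is at least $\lfloor np\rfloor$ with probability at least $1/2$ \citep{kaas}. Multinomial counts are negatively associated \citep{joagdev}: for nonnegative nonincreasing functions of disjoint sets of counts, the expectation of the product is at most the product of the expectations.

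If $j$ is heavy, then $\lfloor np_j\rfloor\ge t_1+N/8$. Since $\theta N/16\ge c_\star H$, we have $g(T_j)=c_\star H$ with probability at least $1/2$. Hence
\[
\bbE e^{-g(T_j)/(2k)}\le\rho:=\tfrac12\big(1+e^{-c_\star aV/2}\big).
\]
For heavy $i$, let $G_i=\frac\delta k\sum_{j\ne i}g(T_j)$. Since $f$ and $g$ are nondecreasing, negative association and Lemma~\ref{lem:tail} give
\begin{align*}
\bbE(p_i-\gamma q_i^\star)_+
&\le\int_0^\infty\bbP\big(p_i-f(T_i)>s,\ G_i\le s\big)\,ds\\
&\le\int_0^\infty\bbP\big(p_i-f(T_i)>s\big)\,\bbP(G_i\le s)\,ds
\lesssim\beta\,\bbE e^{-G_i/(2\delta)}\le\beta\rho^{M-1}.
\end{align*}
As $M\rho^{M-1}\le1/(1-\rho)\lesssim1+1/(aV)$, the total risk is $\lesssim\Lambda$.

It remains to treat $U<1/12$. Then $a\le3/4$, since otherwise $\zeta>1/3$ and $U=na\zeta^2>1/12$. So $D$ and $V$ are bounded, and $\Lambda\asymp(1+r)^{-1/2}$. The risk of the empirical distribution is at most its total variation risk, which is at most $\min\{1,1/(2\sqrt r)\}$ by Cauchy--Schwarz. \qed

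\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

Fix an estimator $q$, and let $R_q$ be its worst-case risk. For $y\in(0,1)$, define $y\oplus s$ by $\logit(y\oplus s)=\logit y+s$, so that $a=b\oplus\theta$. For $\xi\in\mathbb R^k$, let
\[
p_i(\xi)=\frac{e^{\xi_i}}{\sum_je^{\xi_j}},\qquad L_i(\xi)=\bbE_\xi\big(p_i(\xi)-\gamma q_i\big)_+,
\]
where $\bbE_\xi$ refers to a sample from $p(\xi)$. Let $\be_i$ be the $i$th coordinate vector.

\begin{lemma}\label{lem:change}
Fix $\xi$ and $i$, and let $y=p_i(\xi)$. Suppose that a measure $\nu$ on $\mathbb R$, a number $\alpha>0$ and a function $u\ge0$ on $\{0,\dots,n\}$ satisfy
\[
\int_{\{s:\ y\oplus s\ge u(t)\}}B_{y\oplus s}(t)\,\nu(ds)\ge\alpha B_y(t)\qquad\text{whenever }u(t)>0.
\]
Then $\int L_i(\xi+s\be_i)\,\nu(ds)\ge\alpha\,\bbE_\xi[u(T_i)-\gamma q_i]$.
\end{lemma}

\begin{proof}
We have $p_i(\xi+s\be_i)=y\oplus s$, and the law of the sample given $T_i$ does not depend on $s$. Put $Q(t)=\bbE_\xi[\gamma q_i\mid T_i=t]\ge0$. By Jensen's inequality,
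\[
L_i(\xi+s\be_i)\ge\sum_tB_{y\oplus s}(t)\big((y\oplus s)-Q(t)\big)_+ .
\]
The $\nu$-integral of the right-hand side is at least $\alpha\sum_tB_y(t)(u(t)-Q(t))_+$.
\end{proof}

The hypothesis $\gamma\le k-\sigma$ enters through
\begin{equation}\label{eq:sigma}
1-a\ge\frac\sigma{\gamma+\sigma},\qquad \theta\le\log\frac{\gamma^2}\sigma .
\end{equation}
Let $\varepsilon>0$ be a sufficiently small universal constant. By \eqref{eq:sigma}, there is $\gamma_0=\gamma_0(\sigma)\ge4$ such that $\gamma\ge\gamma_0$ implies $1\le\theta\le3\log\gamma$ and $\theta^2\le\varepsilon(\gamma-1)$.

\paragraph{Case 1: $\gamma\ge\gamma_0$ and $N\ge1/2$.}
In this case the constants in $O(\cdot)$ do not depend on $\varepsilon$, while those in $\lesssim$ and $\asymp$ may. For $t\in\{0,\dots,n\}$, put
\[
\lambda=\frac\varepsilon{1+\theta\sqrt r},\qquad v=\frac{\theta(t-r)}N,\qquad v'=v-\lambda|v|,\qquad s(t)=\frac{v'}{1+8v'}.
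\]
Since $v\ge-\varepsilon$, we have $1+8v'\ge1/2$. It follows that $s(t)$ has the sign of $t-r$, and that
\begin{equation}\label{eq:s}
|s(t)|\le\min\{1/8,\,4|v|\},\qquad 4s(t)^2\le v-\lambda|v|-s(t)\le64v^2 .
\end{equation}
For $|w|\le1$, using $e^w-1\le w+w^2$ and $na\le2N$,
\begin{align*}
\log\frac{B_{a\oplus w}(t)}{B_b(t)}
&=-D+\theta(t-r)+tw-n\log(1-a+ae^w)\\
&\ge-D+(\theta+w)(t-r)-Nw-2Nw^2 .
\end{align*}
Taking $w=s(t)+\omega$ and applying \eqref{eq:s} yields
\begin{equation}\label{eq:LR}
B_{a\oplus(s(t)+\omega)}(t)\ge e^{-D-1+\lambda\theta|t-r|}B_b(t)\qquad\text{for }0\le\omega\le\frac1{5N}.
\end{equation}

\emph{The prior.} Since $1/(\lambda\theta)=(\theta^{-1}+\sqrt r)/\varepsilon$, geometric summation gives
\[
\sum_{t\ge0}e^{-\lambda\theta|t-r|}\lesssim\sqrt{1+r},\qquad
\sum_{t\ge0}|t-r|e^{-\lambda\theta|t-r|}\lesssim r+(\lambda\theta)^{-2}\lesssim r+\theta^{-2}.
\]
(In the second sum, a term with $|t-r|<1/2$ is at most $r$.) So, for a small constant $c>0$, there is a probability measure $\pi$ that puts mass $c\,e^{-\lambda\theta|t-r|}/\sqrt{1+r}$ at each $s(t)$ and the remaining mass at $0$. By \eqref{eq:s},
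\[
\int|s|\,\pi(ds)\le C_1\frac{1+\theta r}N
\]
for some $C_1=C_1(\varepsilon)\ge1$. Set
\[
m=1+\Big\lfloor\frac\varepsilon{C_1a(1+\theta r)}\Big\rfloor,\qquad a'=a\oplus\frac1{10N},\qquad W=\frac{a'(k-m)}{1-ma'}.
\]
If $m\ge2$, then $ma\le2\varepsilon$, $m\le k/2$ and $\gamma\le W\le2\gamma$. Define a prior $\Pi_j$ as follows. Choose a uniformly random $j$-element set $S\subset[k]$. Put $\xi_l=\log W+s_l$ for $l\in S$, with independent $s_l\sim\pi$, and put $\xi_l=0$ for $l\notin S$.

\emph{Change of measure.} Draw $\xi\sim\Pi_{m-1}$. By Markov's inequality, $a\sum_{l\in S}|s_l|\le2\varepsilon/N$ with probability at least $1/2$. Fix such a $\xi$ and a symbol $i\notin S$. Changing $\xi_i$ from $0$ to $\log W+s$ gives symbol $i$ the probability $a\oplus(s+\omega)$, where
\[
\omega=\frac1{10N}-\log\Big(1+\frac{a'}{1-a'}\sum_{l\in S}(e^{s_l}-1)\Big)=\frac{1/10+O(\varepsilon)}N .
\]
Before the change, $y=p_i(\xi)$ satisfies $k\le1/y\le k+3\gamma(m-1)$. Hence
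\[
0\le r-ny\le3(m-1)ar\le3\varepsilon/\theta,\qquad
B_y(t)\le\Big(\frac{1-y}{1-b}\Big)^nB_b(t)\lesssim B_b(t).
\]
By \eqref{eq:LR}, Lemma~\ref{lem:change} applies with $u(t)=a\oplus(s(t)+\omega)$, with $\nu$ the translate of $\pi$ by $\log W$, and with $\alpha\asymp e^{-D}/\sqrt{1+r}$.

At $t=T_i$ we have $\bbE_\xi v\ge-3\varepsilon/N$ and $\bbE_\xi v^2\le(\theta^2r+9\varepsilon^2)/N^2$. The latter bound gives both $\bbE_\xi v^2=O(\varepsilon/N)$ and $\lambda\bbE_\xi|v|\le\varepsilon/N$. For $|w|\le1$,
\[
(a\oplus w)-a\ge a(1-a)(1-e^{-w})\ge a(1-a)(w-w^2).
\]
With \eqref{eq:s} and $N\ge1/2$, these bounds imply
\[
\bbE_\xi u(T_i)-a\ge a(1-a)\big(\omega-2\omega^2-O(\varepsilon/N)\big)\ge\delta/20 .
\]
Since $\sum_i\gamma q_i=ka$, we obtain
\[
\sum_{i\notin S}\bbE_\xi[u(T_i)-\gamma q_i]\ge(k-m+1)\frac\delta{20}-(m-1)a\ge(k-m+1)\frac\delta{40}.
\]
For $m\ge2$, the last step uses $(m-1)a\le\varepsilon/r$ and $k\delta\ge1/(2r)$.

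Adding a uniformly chosen $i\notin S$ to a draw from $\Pi_{m-1}$, with an independent $s_i\sim\pi$, produces a draw from $\Pi_m$ with one of its $m$ raised symbols marked uniformly at random. Consequently
\[
R_q\ge\bbE_{\Pi_m}\sum_{i\in S}L_i(\xi)\ge\frac{m\alpha\delta}{80}\gtrsim\Lambda,
\]
because $ma\gtrsim a+1/(1+\theta r)$, $\theta r\asymp V$ and $N\asymp1+U$.

\paragraph{Case 2: $\gamma\le\gamma_0$ and $D\ge D_0$.}
Here $D_0=D_0(\sigma)$ is a large constant, and from now on implied constants may depend on $\sigma$. By \eqref{eq:sigma}, $\theta\le\theta_0:=\log(\gamma_0^2/\sigma)$, $1-a\asymp1$ and $\theta\asymp\gamma-1$.

Let $F(\tau,s)=d(\tau\|\tau\oplus s)=\log(1-\tau+\tau e^s)-\tau s$. Since $\partial_sF=(\tau\oplus s)-\tau$,
\begin{equation}\label{eq:smooth}
(\tau\oplus s)-\tau=\tau sF_1(\tau,s),\qquad F(\tau,s)=\tau s^2F_2(\tau,s),
\end{equation}
where
\[
F_1(\tau,s)=\frac{1-\tau}{1-\tau+\tau e^s}\cdot\frac{e^s-1}s,\qquad F_2(\tau,s)=\int_0^1xF_1(\tau,xs)\,dx .
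\]
Both functions are smooth and positive on $[0,3/4]\times\mathbb R$. In particular $D\asymp U\asymp r\theta^2$ and $V\asymp r\theta^4$, and $r$ is large when $D_0$ is.

Write $\tau=b(1+v)$. For $|v|,|w|\le1/2$, Taylor's theorem on the compact set $[0,3/4]\times[0,2\theta_0]$ gives
\begin{align}
nF(\tau,\theta(1+w))&=D\big(1+A_1v+A_2w+O(v^2+w^2)\big),\label{eq:T1}\\
\tau\oplus\big(\theta(1+w)\big)&=a+bv+(a-b)\big(A_3v+A_4w+O(v^2+w^2)\big).\label{eq:T2}
\end{align}
The $A_j$ depend only on $(b,\theta)$ and are $O(1)$. Moreover, $A_2=F_1(b,\theta)/F_2(b,\theta)$ and $A_4=\theta a(1-a)/(a-b)$ are $\gtrsim1$. Define
\[
w(v)=-\frac{A_1}{A_2}v-C_2v^2+\frac KD .
\]
We choose $C_2$ large, then $K$ large, and then $D_0\ge K^2$ large. If $|v|\le1/C_2$ and $w\in[w(v),w(v)+1/D]$, then $|w|=O(|v|+K/D)$, with a constant independent of $C_2$ and $K$. For large $C_2$, the term $-A_2C_2v^2$ in \eqref{eq:T1} absorbs the errors of order $v^2$, so
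\begin{equation}\label{eq:level}
nF(\tau,\theta(1+w))+Dw^2\le D+O(K).
\end{equation}

\emph{Change of measure.} Given $\xi$ and $i$, let $y=p_i(\xi)$ and $\eta=ky-1$. For $t=n\tau=r(1+v)$, put
\[
u(t)=\begin{cases}\tau\oplus\big(\theta(1+w(v))\big)&\text{if }|v|\le1/C_2\text{ and }|\eta|\le1/2,\\0&\text{otherwise,}\end{cases}
\]
and let $\nu(ds)=\frac12\sqrt r\,e^{-2\sqrt r|s-\theta|}ds$. Suppose that $u(t)>0$. The shifts
\[
s=\theta(1+w)+\logit\tau-\logit y,\qquad w\in[w(v),w(v)+1/D],
\]
form an interval of length $\theta/D$ on which $y\oplus s\ge u(t)$. Since $\tau,y\in[b/2,3b/2]$, we have $r(\logit\tau-\logit y)^2\lesssim n\,d(\tau\|y)$. By the arithmetic--geometric mean inequality,
\[
2\sqrt r\,|s-\theta|\le Dw^2+n\,d(\tau\|y)+O(1).
\]
Also $B_{y\oplus s}(t)/B_y(t)=\exp\{n\,d(\tau\|y)-nF(\tau,\theta(1+w))\}$. By \eqref{eq:level}, Lemma~\ref{lem:change} applies with $\alpha=e^{-D-O(K)}\sqrt r\,\theta/D$.

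Now let $\xi$ be random and exchangeable, with
\begin{equation}\label{eq:moments}
\bbE\eta^2\lesssim1/D,\qquad \bbE|\eta|^3\lesssim\theta/D .
\end{equation}
For $v=T_i/r-1$ we have $\bbE v=0$ and $\bbE(v-\eta)^2\le1/r\lesssim\theta/D$, so $\bbE v^2\lesssim1/D$. When $u(T_i)=0$, at least one of $|\eta|$ and $|v-\eta|$ is $\gtrsim1$, and so $1+|v|\lesssim|\eta|^3+(v-\eta)^2$. Together with \eqref{eq:T2}, this shows that for every outcome
\[
ku(T_i)\ge\gamma+A_5v+\frac{cK\theta}D-O\Big(\theta v^2+\frac\theta D+|\eta|^3+(v-\eta)^2\Big).
\]
Here $A_5=O(1)$ is nonrandom, and neither $c>0$ nor the implied constant depends on $K$. For large $K$ we get $k\,\bbE u(T_i)-\gamma\ge\theta/D$. Summing the conclusion of Lemma~\ref{lem:change} over $i$ gives
\begin{equation}\label{eq:core}
\sum_{i=1}^k\int\bbE L_i(\xi+s\be_i)\,\nu(ds)\ge\frac{\alpha\theta}D\gtrsim\frac{e^{-D}}{\sqrt r\,D}.
\end{equation}

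\emph{Two priors.} First take $\xi=0$. Then \eqref{eq:moments} is trivial, and the left-hand side of \eqref{eq:core} is at most $kR_q$.

Second, take $\xi_i=\theta J_i+Y_i/\sqrt r$, with all variables independent. Here $Y_i$ has density $e^{-|x|}/2$, and
\[
\bbP(J_i=j)=(1-\rho)\rho^j\quad(j\ge0),\qquad \rho=\frac{e^{-6\theta_0}}{2+r\theta^4}.
\]
Convexity of $1/x$ gives $|\eta|\le\frac1k\sum_l(e^{|\xi_i-\xi_l|}-1)$. So, for any prior with i.i.d.\ coordinates and any $j\ge1$,
\begin{equation}\label{eq:eta}
\bbE|\eta|^j\le2\,\bbE\big(e^{2|\xi_1|}-1\big)^j .
\end{equation}
For $j=2,3$, the right-hand side is $\lesssim\bbE|\xi_1|^je^{6|\xi_1|}\lesssim\rho\theta^j+r^{-j/2}$. This proves \eqref{eq:moments}.

The density $\psi$ of $\xi_i$ satisfies $\psi(x+\theta)\ge\rho\psi(x)$, and $\log\psi$ is $\sqrt r$-Lipschitz. Hence, for every $s$,
\[
\bbE L_i(\xi)\ge\rho\,e^{-\sqrt r|s-\theta|}\,\bbE L_i(\xi+s\be_i).
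\]
Average this against the probability density $\frac12\sqrt r\,e^{-\sqrt r|s-\theta|}$ and sum over $i$. The left-hand side of \eqref{eq:core} is then seen to be at most $R_q/\rho$. The two priors together give
\[
R_q\gtrsim\Big(\frac1k+\rho\Big)\frac{e^{-D}}{\sqrt r\,D}\asymp\Lambda .
\]

\paragraph{Case 3: the remaining parameters.}
Since $\Lambda\le2/\sqrt{1+r}$, it suffices to show that $R\gtrsim(1+r)^{-1/2}$. We use monotonicity in $n$ and $\gamma$.

If $\gamma\ge\gamma_0$ and $N<1/2$, then $a\le3/4$. Increase $n$ until $N\in[1/2,1]$. Now $r$, $D$, $U$ and $V$ are bounded, and Case~1 gives $R\gtrsim1$.

If $\gamma\le\gamma_0$ and $D<D_0$, first increase $\gamma$ until $D=D_0$ or $\gamma\ge3/2$. This preserves $\gamma\le k-\sigma$, since $\sigma\le1/2$. If $D=D_0$, Case~2 gives $R\gtrsim(1+r)^{-1/2}$. Otherwise increase $n$ until $D\in[D_0,2D_0]$. As $\gamma\ge3/2$, the new value of $r$ is bounded, and Case~2 gives $R\gtrsim1$. \qed

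\begin{proof}[Proof of Corollary~\ref{cor}]
Both rates follow from $R\asymp\Lambda$, with $\sigma=\min\{1/2,k-\gamma\}$. For the last claim, an add-constant estimator has $\gamma q_i\le a$ whenever $T_i\le r$. Take a distribution in which $\lfloor k/(\gamma+1)\rfloor$ symbols have probability $p=a+1/(2n)$. At $t=\lfloor r\rfloor$, the last three terms of \eqref{eq:id} are bounded in terms of $\gamma$, by \eqref{eq:mu}. Stirling's formula then gives $B_p(t)\gtrsim e^{-D}/\sqrt r$. Each of these symbols incurs a loss of at least $1/(2n)$ with this probability, so the risk is $\gtrsim r^{-3/2}e^{-D}\asymp\min\{k,r\}R$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

Let $z=\sqrt{2D}$ and $\Sigma=\sqrt{(k-1)/n}\asymp r^{-1/2}$. The hypotheses and \eqref{eq:smooth} give
\[
\theta\to0,\qquad z\sim\theta\sqrt{nb(1-b)}\sim(\gamma-1)/\Sigma,\qquad z^2=o(\sqrt r).
\]
Recall that $\Psi(z)=\int_z^\infty(\lambda-z)\phi(\lambda)\,d\lambda\asymp\phi(z)/(1+z^2)$ for $z\ge0$, and that $\Psi(z)\sim\phi(z)/z^2$ as $z\to\infty$.

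\paragraph{Upper bound.}
By passing to subsequences, we may assume that $z$ is bounded or tends to infinity.

Suppose that $z$ is bounded, and let $s_p=\sqrt{p(1-p)/n}$. The affine function $p\mapsto\ell(np)-p$ equals $a(1-\kappa)\sim b\theta/2$ at $0$ and $(1-a)(\kappa e^\theta-1)\sim(1-b)\theta/2$ at $1$. So, uniformly in $p$,
\[
\ell(np)-p=(1+o(1))\frac\theta2\big(b(1-p)+(1-b)p\big)\ge(z-o(1))s_p .
\]
We have $\ell(T)=\ell(np)+\gamma\kappa(T/n-p)$ with $\gamma\kappa\to1$. The Wasserstein-1 distance between a binomial law and the normal law with the same mean and variance is at most $1$ \citep{goldstein}. Hence
\[
\bbE(p-\ell(T))_+\le(1+o(1))\Psi(z)s_p+O(1/n).
\]
Now sum over the symbols, using $\sum_is_{p_i}\le\Sigma$ (by concavity) and $k/n=o(\Sigma)$.

Suppose that $z\to\infty$. We use the inequality of \citet{zubkov}, which goes back to Alfers and Dinges: for integers $t\ge0$ with $(t+1)/n<p<1$,
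\[
\bbP(T\le t)\le\bar\Phi\Big(\sqrt{2n\,d((t+1)/n\|p)}\Big).
\]
Taking $p=t/n$ in \eqref{eq:id} shows that $\ell(t)\ge t/n+\delta D$ on $[0,n]$. Also $n\delta D=\gamma\kappa D/\theta\to\infty$. Given $s\ge0$, the largest integer $t\in[0,n]$ with $p-\ell(t)>s$, if there is one, therefore has $(t+1)/n<p$. By \eqref{eq:id}, it also has $n\,d((t+1)/n\|p)\ge D+s/\delta-\theta$. Symbols of probability $0$ or $1$ incur no loss. Integrating over $s$, the risk of $q^+$ is at most
\[
k\delta\int_0^\infty\bar\Phi\big(\sqrt{z^2-2\theta+2x}\big)\,dx\le(1+o(1))\,k\delta\,\frac{\phi(z)}z\sim\Sigma\Psi(z),
\]
since $k\delta\sim\Sigma^2/(\gamma-1)\sim\Sigma/z$.

\paragraph{Lower bound.}
Use the prior $\xi_i=r^{-1/4}Y_i$, with $Y_i$ as in Section~\ref{sec:lower}. Write $\tau=T_i/n=b(1+v)$. Then $\bbE v=0$, and \eqref{eq:eta} and the binomial moments give $\bbE v^2\lesssim r^{-1/2}$ and $\bbE v^4\lesssim1/r$.

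Fix $A>0$ and let $\lambda\in[z,z+A]$. If $|v|\le1/2$, define $u_\lambda(\tau)\ge\tau$ by $2n\,d(\tau\|u_\lambda(\tau))=\lambda^2$. Otherwise put $u_\lambda(\tau)=0$. In the first case $u_\lambda(\tau)=\tau\oplus s$, where $\lambda/\sqrt r=s\sqrt{2(1+v)F_2(\tau,s)}$. By \eqref{eq:smooth} and the implicit function theorem,
\[
ku_\lambda(\tau)=1+v+\frac\lambda{\sqrt r}F_3\Big(b,v,\frac\lambda{\sqrt r}\Big),
\]
where $F_3$ is smooth on $[0,\frac12]\times[-\frac12,\frac12]\times[-c,c]$ for some $c>0$, and $F_3(b,0,0)=\sqrt{1-b}$. Expand to second order in $v$. The event $|v|>1/2$ contributes an error $O(\bbE v^4)$. Since $u_z(b)=a$, we obtain
\begin{equation}\label{eq:mean}
k\,\bbE u_\lambda(\tau)-\gamma=(1+o(1))\Sigma(\lambda-z)+O\Big(\frac{1+\lambda}r\Big).
\end{equation}

Condition on the sample and on $(\xi_l)_{l\ne i}$, and suppose that $|v|\le1/2$. The logarithm of the prior density of $\xi_i$ is $r^{1/4}$-Lipschitz. So the posterior density of $s=\logit p_i-\logit\tau$ is proportional to $e^{\chi(s)-nF(\tau,s)}$, for some function $\chi$ with $|\chi(s)|\le r^{1/4}|s|$. By \eqref{eq:smooth} and convexity in $s$, we have $nF(\tau,s)\gtrsim r\min\{s^2,|s|\}$. Rescaling $s$ by $\sqrt r$ and applying dominated convergence, the normalizing integral is $(1+o(1))\sqrt{2\pi/(n\tau(1-\tau))}$, uniformly in the conditioning.

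For $\lambda\in[z,z+A]$ we have $s=O((z+A)/\sqrt r)=o(r^{-1/4})$ and $d\lambda/ds\sim\sqrt{n\tau(1-\tau)}$. Thus, in the coordinate $\lambda$ defined by $p_i=u_\lambda(\tau)$, the posterior density is $(1+o(1))\phi(\lambda)$ uniformly on this interval. For any estimator $q$, it follows that
\begin{align*}
R_q&\ge(1-o(1))\int_z^{z+A}\phi(\lambda)\sum_i\bbE\big(u_\lambda(T_i/n)-\gamma q_i\big)_+\,d\lambda\\
&\ge(1-o(1))\,\Sigma\int_z^{z+A}(\lambda-z)\phi(\lambda)\,d\lambda-O\big(\phi(z)/r\big),
\end{align*}
where we used $\sum_iq_i=1$ and \eqref{eq:mean}. The error term is $O((1+z^2)/\sqrt r)\,\Sigma\Psi(z)=o(\Sigma\Psi(z))$. As $A\to\infty$, the last integral divided by $\Psi(z)$ tends to $1$ uniformly in $z\ge0$. This completes the proof. \qed

\begin{thebibliography}{99}

\bibitem[Garivier and Capp\'e(2011)]{garivier}
A.~Garivier and O.~Capp\'e. The KL-UCB algorithm for bounded stochastic bandits and beyond. In \emph{Conference on Learning Theory}, 2011. arXiv:1102.2490.

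\bibitem[Goldstein(2010)]{goldstein}
L.~Goldstein. Bounds on the constant in the mean central limit theorem. \emph{Annals of Probability}, 38(4):1672--1689, 2010.

\bibitem[Han et~al.(2015)]{han}
Y.~Han, J.~Jiao, and T.~Weissman. Minimax estimation of discrete distributions under $\ell_1$ loss. \emph{IEEE Transactions on Information Theory}, 61(11):6343--6354, 2015.

\bibitem[Joag-Dev and Proschan(1983)]{joagdev}
K.~Joag-Dev and F.~Proschan. Negative association of random variables with applications. \emph{Annals of Statistics}, 11(1):286--295, 1983.

\bibitem[Kaas and Buhrman(1980)]{kaas}
R.~Kaas and J.~M. Buhrman. Mean, median and mode in binomial distributions. \emph{Statistica Neerlandica}, 34(1):13--18, 1980.

\bibitem[Kamath et~al.(2015)]{kamath}
S.~Kamath, A.~Orlitsky, D.~Pichapati, and A.~T. Suresh. On learning distributions from their samples. In \emph{Conference on Learning Theory}, pages 1066--1100, 2015.

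\bibitem[Mourtada(2026)]{mourtada}
J.~Mourtada. Estimation of discrete distributions in relative entropy, and the deviations of the missing mass. \emph{Mathematical Statistics and Learning}, 9:69--144, 2026.

\bibitem[Ney et~al.(1994)]{ney}
H.~Ney, U.~Essen, and R.~Kneser. On structuring probabilistic dependences in stochastic language modelling. \emph{Computer Speech and Language}, 8(1):1--38, 1994.

\bibitem[Paninski(2004)]{paninski}
L.~Paninski. Variational minimax estimation of discrete distributions under KL loss. In \emph{Advances in Neural Information Processing Systems}, volume~17, 2004.

\bibitem[Sason and Verd\'u(2016)]{sason}
I.~Sason and S.~Verd\'u. $f$-divergence inequalities. \emph{IEEE Transactions on Information Theory}, 62(11):5973--6006, 2016.

\bibitem[Ueno and Wolfer(2026)]{uw}
M.~Ueno and G.~Wolfer. Minimax estimation of discrete distributions under hockey-stick divergence. arXiv:2611.19702, 2026.

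\bibitem[Zubkov and Serov(2013)]{zubkov}
A.~M. Zubkov and A.~A. Serov. A complete proof of universal inequalities for the distribution function of the binomial law. \emph{Theory of Probability and Its Applications}, 57(3):539--544, 2013. arXiv:1207.3838.

\end{thebibliography}
\end{document}
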